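# Long Delay-Line Filters with Gaussian Weights in Log-Concave Noise: Minimum Mean-Square Error and Optimum Design

Claude

*Autonomous unpublished manuscript*

This paper determines the least mean-square error with which any algorithm can identify a long FIR system from a number of samples proportional to its length. The weights have a Gaussian prior, the noise is i.i.d. and log-concave, and the regressors come from a tapped delay line driven by a linear process with finite moments. Neither independence of the regressors nor Gaussianity of an error signal is assumed. Asymptotically, the optimum estimator has the error covariance of regularized least squares in an equivalent Gaussian noise, which solves a deterministic fixed-point equation. For i.i.d. input the equivalent noise is uncorrelated, and the result extends to some heavy-tailed noise laws. For colored input its covariance is block diagonal, and the formula becomes exact as the block length grows. A fixed number of sweeps with an error nonlinearity comes arbitrarily close to the minimum, at nearly linear cost once the design has been computed.

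**Keywords and phrases:** adaptive filter, tapped delay line, error nonlinearity, minimum mean-square error, Fisher information, Cramér–Rao bound.

## 1. INTRODUCTION

An adaptive filter can exploit non-Gaussian noise by passing its error through a nonlinearity. Al-Naffouri and Sayed [1] proposed $-p_e'/p_e$ as the best choice, where $p_e$ is the noise density smoothed by a Gaussian. Seeking a theory for colored and dependent regressors, they postulated that the a priori error of a long filter is Gaussian and took the Cramér–Rao bound as the limit of performance. The underlying question involves no particular update rule: how accurately can a long system be identified from delay-line data when the noise is not Gaussian?

We answer this question for Gaussian weights and a class of noise laws that contains all log-concave ones. Let $U$ contain $N$ regressors of length $M$, with $N$ proportional to $M$. Let the weights have covariance $\Pi/M$, and put
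$$P(\Gamma)=(M\Pi^{-1}+U^T\Gamma^{-1}U)^{-1}.\tag{1}$$
This is the minimum error covariance in Gaussian noise of covariance $\Gamma$. Table 1 compares our answer with the two classical benchmarks. In it, $J(q)$ is the Fisher information of the noise after smoothing by a Gaussian of variance $q$.

TABLE 1: The diagonal matrix $\Gamma$ in (1), for i.i.d. input.

| BENCHMARK | $\Gamma_{ii}$ |
|---|---|
| Best linear estimator (RLS) | $\sigma_v^2$ |
| Bayesian Cramér–Rao bound | $1/J(0)$ |
| Best estimator, as $M\to\infty$ | $1/J(q_i)-q_i$, with $q_i$ given by (33) |

The closest earlier studies fall into three groups.

*I. Optimum designs within a class.* The designs of [1, 2, 3] optimize a gradient-type update. Their analyses use independent regressors or postulate properties of the error.

*II. Exact limits for unstructured regressors.* The minimum error is known for regressor matrices with i.i.d. entries [4], and a streaming version is studied in [5]. Rotationally invariant matrices with a small eigenvalue spread are treated in [6]. A delay line has only $O(M)$ random parameters, and already the spectrum of a random Toeplitz matrix differs from that of a matrix with independent entries [7].

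*III. Algorithms with structured regressors.* Convex estimators and first-order methods have been analyzed for matrices whose Gram powers are entrywise close to multiples of the identity [8], for related ensembles [9], for certain deterministic matrices [10], and for convolutions with many channels [11]. These results describe particular methods. A single delay line violates the condition of [8], even with white input (Section 5.3). To our knowledge, the minimum error for a delay line in non-Gaussian noise has not been determined in this regime.

### 1.1. The approach of this paper

We analyze a family of nonlinear filters exactly and then show that the best of them leaves nothing for any other algorithm to gain.

(1) Section 2 defines the equivalent noise.

(2) Section 3 analyzes filters that alternate a least-squares step with a smooth error nonlinearity. Gaussianity of their a priori error is a conclusion. The regressors are subject only to a condition, (AR), on their Gram matrix.

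(3) Section 4 proves optimality among all estimators under (AR) and a noise condition, (AN), which every log-concave law satisfies.

(4) Section 5 verifies (AR) for delay lines. The main result is Theorem 3.

Several ideas are borrowed. The iteration and its fixed point are of the expectation-consistent type [12, 13, 14]. The fluctuation estimates follow Chatterjee's second-order Poincaré method [15], and Lemma 2 is akin to freeness over the diagonal [16]. Proving optimality by integrating the error of an algorithm goes back to [17, 18]. The contraction argument is that of [19]. The new step is an analysis that needs no invariance of the regressors and that tolerates both a nonconstant leverage profile and strong correlation between neighboring rows.

### 1.2. Notation

Data are real and regressors are rows. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm, and $\circ$ for the entrywise product. The symbol $E$ is the full expectation, while $\mathsf E$ and $\operatorname{Cov}$ are conditional on $U$. Positive constants $c,C$ may change from line to line.

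## 2. THE EQUIVALENT GAUSSIAN NOISE

The data are
$$d(i)=u_iw^o+v(i),\qquad 1\le i\le N,\qquad w^o\sim\mathcal N(0,\Pi/M).\tag{2}$$
The matrix $\Pi$ is positive and diagonal, with $\|\Pi\|\le C$. The ratio $N/M$ stays between two positive constants. The noise is i.i.d. with a fixed law, zero mean and variance $\sigma_v^2<\infty$. The quantities $U,w^o,v$ are independent. Put
$$X=U\Pi^{1/2}/\sqrt M,\qquad K=XX^T,$$
and let $P^\star$ be the error covariance, given $U$, of $E[w^o\mid U,d]$. No estimator has mean-square deviation below $E\operatorname{Tr}P^\star$.

### 2.1. Assumptions

Divide the time indices into consecutive blocks of length $b$, the last possibly shorter. Let $[A]_b$ be the block-diagonal part of $A$. In *scalar mode*, $b=1$. In *block mode*, $b\to\infty$ after $M\to\infty$. Write
$$\operatorname{Lim}=\limsup_{b\to\infty}\ \limsup_{M\to\infty},$$
omitting the outer limit in scalar mode. The following terms apply to families of matrices indexed by $(M,b)$.

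- $A$ is *bounded* if $\|A\|\le C$ surely, with $C$ independent of $M$ and $b$.
- $A\approx B$ means $\operatorname{Lim}N^{-1}E\|A-B\|_F^2=0$. The same notation is used for vectors.
- $A$ is *faint* if it is bounded and $N^{-1}E\sum_{ij}A_{ij}^4\to0$ for each fixed $b$.
- $A$ is *short-range* if it is deterministic and bounded, and $\sup_b\limsup_M N^{-1}\|A-[A]_\ell\|_F^2\to0$ as $\ell\to\infty$. In scalar mode the last condition is replaced by $A\approx[A]_1$.

A short-range matrix satisfies $A\approx[A]_b$. A faint matrix satisfies $N^{-1}E\|[A]_b\|_F^2\to0$ for each $b$, by Cauchy–Schwarz. Faintness is preserved by sums, transposition, averaging, and multiplication by bounded block-diagonal matrices.

**(AR)** There is a constant $\kappa$ with $0\prec[EK]_b\preceq\kappa I$. Whenever $\Gamma=[\Gamma]_b\succeq cI$ is short-range, $(K+\Gamma)^{-1}$ is the sum of a short-range matrix and a faint matrix.

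**(AN)** In scalar mode, the noise has a density with finite differential entropy, and $qJ(q)$ is nondecreasing. In block mode, the noise has a log-concave density.

Lemma 1 shows that log-concave noise also satisfies (AN) in scalar mode. So does Student's $t$ noise with more than two degrees of freedom. Indeed, $qJ(q)$ is the Fisher information of $v/\sqrt q$ plus a standard Gaussian. By self-decomposability [20], decreasing $q$ amounts to adding an independent variable.

### 2.2. Fisher information of the error density

For $Q\succ0$ of any order $n$, let $e=a+v$, where $a\sim\mathcal N(0,Q)$ is independent of the noise vector $v$. Denote the density of $e$ by $p_Q$ and its entropy by $h(Q)$. Define
$$\rho_Q=-\nabla\log p_Q,\qquad H=\nabla\rho_Q,\qquad J(Q)=EH=E\rho_Q\rho_Q^T,\qquad \mathcal G(Q)=J(Q)^{-1}-Q.$$
For scalars we write $\gamma(q)=1/J(q)-q$. If $Q$ is block diagonal, these objects split over the blocks. We use the standard Gaussian-channel identities (see [21])
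$$
\begin{gathered}
\rho_Q(e)=Q^{-1}E[a\mid e],\qquad H=Q^{-1}-\operatorname{Cov}(Q^{-1}a\mid e),\\
dh=\tfrac12\operatorname{Tr}(J\,dQ),\qquad dJ=-E[H\,dQ\,H].
\end{gathered}\tag{3}
$$
They give $d\mathcal G=E[(J^{-1}H-I)\,dQ\,(J^{-1}H-I)^T]$. Thus $J$ decreases and $\mathcal G$ increases in the semidefinite order. Since $(Q+\sigma_v^2I)^{-1}\preceq J\preceq Q^{-1}$, we have $0\preceq\mathcal G\preceq\sigma_v^2I$. If the noise has a density, then $\mathcal G\succ0$.

**Lemma 1 (log-concave noise).** *Let the noise be log-concave and let $\delta I\preceq Q\preceq CI$. Then*
$$0\preceq H\preceq Q^{-1},\qquad \|\nabla^2\rho_Q[Y]\|\le2\delta^{-3/2}\|Y\|_F,\tag{4}$$
*where $(\nabla^2\rho[Y])_i=\sum_{jk}Y_{jk}\partial_j\partial_k\rho_i$. On this set of matrices $Q$, the map $\mathcal G$ is Lipschitz in Frobenius norm. Moreover,*
$$\mathcal G(\lambda Q)\preceq\lambda\mathcal G(Q),\qquad\lambda\ge1.\tag{5}$$
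*If $v'$ is another centered log-concave noise, coupled so that $E(v(i)-v'(i))^2=\epsilon^2\le1$, then its map $\mathcal G'$ satisfies*
$$\|\mathcal G(Q)-\mathcal G'(Q)\|_F^2\le Cn\epsilon.\tag{6}$$
*The constants do not depend on $n$.*

*Proof.* Convolution preserves log-concavity, so $H\succeq0$. With (3), this gives the Lipschitz property and
$$\frac{d}{d\lambda}\,\lambda J(\lambda Q)=E[H-H(\lambda Q)H]\succeq0,$$
where $H$ now belongs to $\lambda Q$. This proves (5).

Given $e$, the law of $Q^{-1}a$ is more log-concave than $\mathcal N(0,\delta^{-1}I)$. By the Brascamp–Lieb inequality [22], it satisfies $\operatorname{Var}\phi\le\delta^{-1}E\|\nabla\phi\|^2$. Let $\sigma$ be this vector after conditional centering. The third derivatives of $\log p_Q$ are, up to sign, its third cumulants. Hence
$$|x^T\nabla^2\rho_Q[Y]|=|\operatorname{Cov}(x^T\sigma,\sigma^TY\sigma\mid e)|\le\delta^{-1/2}\|x\|\cdot2\delta^{-1}\|Y\|_F,$$
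which completes (4).

For (6), Gibbs' inequality and a Taylor expansion give
$$h'(Q)\le-E\log p_Q(a+v')\le h(Q)+n\big(\epsilon\delta^{-1/2}+\epsilon^2/(2\delta)\big).$$
The same holds with the two noises exchanged. Let $B=J(Q)-J'(Q)$, so that $\|B\|\le1/\delta$. For $0\le\eta\le\delta^2/2$, the function $(h-h')(Q+\eta B)$ has modulus at most $Cn\epsilon$. Its initial slope is $\|B\|_F^2/2$, and its second derivative has modulus at most $C\|B\|_F^2$. A small constant $\eta$ therefore gives $\|B\|_F^2\le Cn\epsilon$, and inversion gives (6). ∎

Under (AN) in scalar mode, (5) holds for diagonal $Q$ by hypothesis.

### 2.3. A fixed-point equation

Let $K_{s,\delta}=sK+\delta I$, with $s>0$ and $\delta\ge0$. The parameter $s$ scales the signal power, and $\delta$ is the variance of an added Gaussian dither. For deterministic block-diagonal $\Gamma\succeq0$, positive definite if $\delta=0$, define
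$$\mathcal Q(\Gamma)=\big([E(K_{s,\delta}+\Gamma)^{-1}]_b\big)^{-1}-\Gamma.\tag{7}$$
The equivalent noise is specified by $Q=\mathcal Q(\Gamma)$ and $\Gamma=\mathcal G(Q)$, that is,
$$[E(K_{s,\delta}+\Gamma)^{-1}]_b=J(Q)=(Q+\Gamma)^{-1}.\tag{8}$$

If $x$ is supported on one block, completing the square gives
$$x^T\mathcal Q(\Gamma)x=\min_Y E\big[Y^TK_{s,\delta}Y+(Y-x)^T\Gamma(Y-x)\big].\tag{9}$$
The minimum is over random vectors $Y$ whose mean agrees with $x$ on that block. Thus $\mathcal Q$ is increasing in $(\Gamma,s,\delta)$ and jointly homogeneous of degree one. Also $\delta I\preceq\mathcal Q\preceq\kappa'I$, where $\kappa'=s\kappa+\delta$.

Assume (AN) and $\delta>0$. Since $E[Y^TK_{s,\delta}Y]\ge\delta\|x\|^2$, formula (9) yields
$$\mathcal Q(\lambda\Gamma)\preceq\big(1+(\lambda-1)(1-\delta/\kappa')\big)\mathcal Q(\Gamma),\qquad\lambda\ge1.$$
By (5), each application of $\mathcal Q\circ\mathcal G$ to an inequality $Q'\preceq\lambda Q$ therefore multiplies $\lambda-1$ by at most $1-\delta/\kappa'$. Hence (8) has a unique solution $(Q_{s,\delta},\Gamma_{s,\delta})$ with $Q_{s,\delta}\succ0$. The iterates converge to it in operator norm, uniformly in $M$ and $b$.

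By monotonicity, every subsolution lies below $Q_{s,\delta}$ and every supersolution lies above it. The solution consequently increases with $s$ and $\delta$, and (5) gives
$$Q_{\lambda s,\lambda\delta}\preceq\lambda Q_{s,\delta},\qquad \Gamma_{\lambda s,\lambda\delta}\preceq\lambda\Gamma_{s,\delta},\qquad\lambda\ge1.\tag{10}$$
In particular, it is locally Lipschitz in $(s,\delta)$.

Now take $s=1$ and let $\delta\downarrow0$. Finite noise entropy and (3) imply
$$\omega(\delta):=\int_0^\delta J(q)\,dq\longrightarrow0.\tag{11}$$
It follows that $qJ(q)\to0$ and $\gamma(q)/q\to\infty$ as $q\to0$. For fixed $M$ and $b$, we have $[E(I+K)^{-1}]_b\prec I$, so $\mathcal Q(gI)\succeq cgI$ for $0<g\le1$. Thus a small multiple of $I$ is a subsolution for all $\delta$.

The limits of $Q_{1,\delta}$ and $\Gamma_{1,\delta}$ are therefore positive definite and solve (8) at $(s,\delta)=(1,0)$. They form the *largest* solution, since any positive definite solution is a subsolution for every $\delta>0$. We denote this equivalent noise covariance by $\Gamma^\star$.

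## 3. MEAN-SQUARE ANALYSIS

Assume (AR) and fix $s,\delta>0$. In this section the noise is *regular*: $v(i)=\varphi(\xi^2_i)$, where $\xi^2$ is standard Gaussian and $\varphi\in C^2$ has bounded first and second derivatives. Section 4 removes this restriction. The dithered data are
$$y=Z\xi^1+v,\qquad Z=[\sqrt s\,X,\ \sqrt\delta\,I],\qquad ZZ^T=K_{s,\delta}.$$
Here $\xi^1$ is standard Gaussian, and its first $M$ entries are $\sqrt M\,\Pi^{-1/2}w^o$. Write $\xi=(\xi^1,\xi^2)$.

### 3.1. Sweeps with an error nonlinearity

Start from $y^0=y$ and $\Gamma_0=\sigma_v^2I$. Define
$$G_t=(K_{s,\delta}+\Gamma_t)^{-1},\qquad Q_t=\mathcal Q(\Gamma_t),\qquad\Lambda_t=Q_t+\Gamma_t,\qquad L_t=I-\Lambda_tG_t.\tag{12}$$
One sweep forms a linear prediction and corrects it by a function of its error:
$$e^t=y-L_ty^t,\qquad y^{t+1}=L_ty^t+f_t(e^t).\tag{13}$$
After $T$ sweeps, the estimate of $\xi^1$ is $Z^TG_Ty^T$.

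Each $f_t$ is a deterministic $C^2$ map that acts separately on each block. With $\bar e\sim p_{Q_t}$, we require
$$\|\nabla f_t\|\le C,\qquad\|\nabla^2f_t[Y]\|\le C\|Y\|_F,\qquad Ef_t(\bar e)=0,\qquad E\nabla f_t(\bar e)=I,\tag{14}$$
where $C$ is independent of $M$ and $b$. We then set
$$\Gamma_{t+1}=\operatorname{Cov}f_t(\bar e)-Q_t.\tag{15}$$
Write $\bar e=\bar a+v$. Gaussian integration by parts shows that $f_t(\bar e)-\bar a$ is uncorrelated with $\bar a$ and has covariance $\Gamma_{t+1}$. Thus $\Gamma_{t+1}\succeq0$, and it is bounded by the Gaussian Poincaré inequality.

Suppose that each $\Gamma_t$ is short-range, as is automatic in scalar mode. Applying (AR) to $(\Gamma_t+\delta I)/s$ shows that $G_t\approx\Lambda_t^{-1}+\Phi_t$ with $\Phi_t$ faint. Hence $L_t\approx\hat L_t:=-\Lambda_t\Phi_t$, which is faint.

### 3.2. Products of faint and local matrices

Let $\xi_u=u\xi+\sqrt{1-u^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. We use the Gaussian covariance identity
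$$\operatorname{Cov}(\phi,\psi)=\int_0^1\mathsf E\langle\nabla\phi(\xi_u),\nabla\psi(\xi)\rangle\,du\tag{16}$$
and the Poincaré inequality $\mathsf E(\phi-\mathsf E\phi)^4\le C\,\mathsf E\|\nabla\phi\|^4$.

Call a bounded block-diagonal matrix *local* if, given $U$, it is a $C^1$ function of $\xi$ that is Lipschitz in Frobenius norm. The Lipschitz constant may depend on $b$, but not on $M$ or $U$. A *chain* is a product $\Phi_0D_1\Phi_1\cdots D_r\Phi_r$, with $r\ge0$ fixed, in which the $\Phi_j$ are faint functions of $U$ and the $D_j$ are local with $\mathsf ED_j=0$.

**Lemma 2 (chains).**

*(a) Let $V$ be a fixed-length product of local matrices and bounded functions of $U$. Suppose that, for each local factor, the whole product to its left or the whole product to its right is faint. Then $V-\mathsf EV$ is faint.*

*(b) Every chain $W$ is faint. If $D,D'$ are local and $\mathsf ED=0$, then $N^{-1}E\|\mathsf E[DWD']\|_F^2\to0$ for each $b$.*

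*Proof.* Fix $b$; constants may depend on it. A block-diagonal matrix is a sum of fewer than $2b$ diagonal matrices multiplied by permutations. Since permutations preserve faintness, we may treat any factor being differentiated as $\operatorname{diag}(g)$, with $\|\nabla g\|\le C$.

(a) Let $V^-$ and $V^+$ be the products on the two sides of a local factor. Summing over these factors,
$$\|\nabla V_{ij}\|^2\le C\sum\big((V^-\circ V^-)(V^+\circ V^+)\big)_{ij}.$$
Square this inequality and sum over $i,j$. Bound the faint side in Frobenius norm and the other side by $\|A\circ A\|\le\|A\|^2$. The expectation is $o(N)$, and the fourth-moment Poincaré inequality proves (a).

(b) Suppose that chains with at most $r$ local factors are faint, and let $W$ be one of them. Apply (16) to the $i$th diagonal entry of $D$ and to $(WD')_{ij}$. This expresses $\mathsf E[DWD']$ as a finite sum of averages of matrices $(R\circ V^-)V^+$. Here $R$ is a product of two bounded Jacobians, $V^-$ is a chain with at most $r$ local factors, and $V^+$ is bounded. Since $\sum R_{ij}^4\le CN$,
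$$E\|R\circ V^-\|_F^2\le(CN)^{1/2}\Big(E\sum_{ij}(V^-_{ij})^4\Big)^{1/2}=o(N).$$
This proves the second assertion for $W$.

A chain with $r+1$ local factors has the form $\Phi DW$. Its conditional mean is bounded and has expected squared Frobenius norm $o(N)$, so that mean is faint. Its fluctuation is faint by (a). This completes the induction. ∎

### 3.3. Evolution of the errors

Define the effective noise $n^t=y^t-Z\xi^1$ and the a priori error $a^t=e^t-v$. The matrix $B_t=\Lambda_tG_tZ$ is bounded, because $G_tZZ^TG_t\preceq G_t$. From (13),
$$a^t=B_t\xi^1-L_tn^t,\qquad n^{t+1}=f_t(a^t+v)-a^t.\tag{17}$$
Put $D_t=\nabla f_t(e^t)-I$, $S_0=\operatorname{diag}\varphi'(\xi^2)$, and $S_{t+1}=\nabla f_t(e^t)S_0$. The Jacobians with respect to $(\xi^1,\xi^2)$ satisfy
$$\nabla n^0=[0,S_0],\qquad\nabla a^t=[B_t,0]-L_t\nabla n^t,\qquad\nabla n^{t+1}=D_t\nabla a^t+[0,S_{t+1}].\tag{18}$$
They are bounded for each $t$, and so $D_t$ and $S_t$ are local. We prove by induction that
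$$\mathsf En^t\approx0,\qquad\operatorname{Cov}n^t\approx\Gamma_t,\qquad\mathsf ED_r\approx0\quad(r<t).\tag{19}$$
This is clear for $t=0$. Assume it for $t$.

In (18), replace $L_r$ by $\hat L_r$ and $D_r$ by $\hat D_r=D_r-\mathsf ED_r$. Call the results $\mathcal A_t\approx\nabla a^t$ and $\mathcal N_t\approx\nabla n^t$. For any faint function $\Phi$ of $U$, expanding the recursion writes $\Phi\mathcal N_t$ as a signed sum of terms
$$[\,W\hat D_rB_r,\ 0\,]\qquad\text{and}\qquad[\,0,\ WS_r\,],$$
where $W$ is a chain. Every local factor in these terms has a chain on its left. The same is true of $\mathcal A_t=[B_t,0]-\hat L_t\mathcal N_t$.

#### 3.3.1 Second moments of the a priori error

Gaussian integration by parts and Lemma 2(b) give
$$\operatorname{Cov}(n^t,\xi^1)=\mathsf E\nabla_{\xi^1}n^t\approx\sum_{r<t}\pm\mathsf E[\hat D_{t-1}\hat L_{t-1}\cdots\hat D_r]B_r\approx0.\tag{20}$$
Therefore $\mathsf Ea^t\approx0$ and
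$$\operatorname{Cov}a^t\approx B_tB_t^T+L_t\Gamma_tL_t^T=\Lambda_tG_t\Lambda_t-\Lambda_tG_t\Gamma_t-\Gamma_tG_t\Lambda_t+\Gamma_t.$$
Substituting $G_t\approx\Lambda_t^{-1}+\Phi_t$ shows that $\operatorname{Cov}a^t\approx Q_t+\text{faint}$.

#### 3.3.2 Gaussianity

Let $\zeta=(a^t-\mathsf Ea^t,\xi^2)$ and $\tau=\int_0^1\nabla\zeta(\xi_u)\nabla\zeta(\xi)^Tdu$. By (16),
$$\mathsf E[\zeta\,\phi(\zeta)]=\mathsf E[\tau\nabla\phi(\zeta)],\qquad\mathsf E\tau=\operatorname{Cov}\zeta.$$
View $\tau$ as a $2\times2$ array. Its lower right entry is $I$. Up to $\approx$, its off-diagonal entries are averages of sums of matrices $WS_r$ or their transposes, which are faint. For the upper left entry, Lemma 2(a) applies to $\mathcal A_t(\xi_u)\mathcal A_t(\xi)^T$, with $(\xi,\xi')$ as the Gaussian vector. Together with Section 3.3.1, this gives
$$\tau\approx\Sigma+\text{faint},\qquad\Sigma=Q_t\oplus I.\tag{21}$$

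Let $\bar\zeta\sim\mathcal N(0,\Sigma)$ be independent of everything else, and put $\zeta_\lambda=\sqrt\lambda\,\zeta+\sqrt{1-\lambda}\,\bar\zeta$. Let $\Psi$ act separately on each block of time indices and satisfy the two derivative bounds in (14). Set $Y=(\tau+\tau^T)/2-\Sigma$ and $r=\nabla^2\Psi(\zeta_\lambda)[Y]$. Integration by parts yields
$$\frac d{d\lambda}\mathsf E\Psi(\zeta_\lambda)=\tfrac12\mathsf Er,$$
$$\frac d{d\lambda}\operatorname{Cov}\Psi(\zeta_\lambda)=\mathsf E[\nabla\Psi\,Y\,\nabla\Psi^T]+\tfrac12\operatorname{Cov}(r,\Psi)+\tfrac12\operatorname{Cov}(\Psi,r).$$
The vector $r$ involves only entries of $Y$ within a time block, so $r\approx0$ by (21), uniformly in $\lambda$. Also
$$\|\operatorname{Cov}(r,\Psi)\|_F^2\le\|\operatorname{Cov}\Psi\|\,\mathsf E\|r\|^2,$$
and $\operatorname{Cov}\Psi$ is bounded by the Poincaré inequality. Integrate over $\lambda$, and use $\mathsf Ea^t\approx0$ to undo the centering. We obtain
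$$\mathsf E\Psi(a^t,\xi^2)\approx E\Psi(\bar\zeta),\qquad\operatorname{Cov}\Psi(a^t,\xi^2)\approx\operatorname{Cov}\Psi(\bar\zeta)+\text{faint}.\tag{22}$$

Take $\Psi(a,x)=(f_t(a+\varphi(x))-a,\ a)$. At $\bar\zeta$ it has mean zero and covariance $\Gamma_{t+1}\oplus Q_t$. Hence
$$\mathsf En^{t+1}\approx0,\qquad[\operatorname{Cov}(a^t,n^{t+1})]_b\approx0,\qquad\operatorname{Cov}n^{t+1}\approx\Gamma_{t+1}+\Phi,$$
where $\Phi$ is a symmetric faint function of $U$. On the other hand, (16) and (21) give
$$[\operatorname{Cov}(a^t,n^{t+1})]_b=\big[\mathsf E(\tau_{11}D_t^T+\tau_{12}S_{t+1}^T)\big]_b\approx Q_t\,\mathsf ED_t^T.$$
Since $Q_t\succeq\delta I$, it follows that $\mathsf ED_t\approx0$.

#### 3.3.3 Removing the faint term

A faint matrix can still have squared Frobenius norm of order $N$, so it remains to show that $\Phi\approx0$. We now know that $\mathcal N_{t+1}\approx\nabla n^{t+1}$. Up to terms whose expected modulus, divided by $N$, has $\operatorname{Lim}$ zero,
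$$\|\Phi\|_F^2=\operatorname{Tr}(\Phi\operatorname{Cov}n^{t+1})=\int_0^1\mathsf E\operatorname{Tr}\big(V_u\hat D_t^T+V_u'S_{t+1}^T\big)\,du.$$
Here $V_u=\Phi\mathcal N_{t+1}(\xi_u)\mathcal A_t(\xi)^T$, and $V_u'$ consists of the $\xi^2$ columns of $\Phi\mathcal N_{t+1}(\xi_u)$.

Since $\mathsf E\hat D_t=0$, we may replace $V_u$ by $V_u-\mathsf EV_u$. That matrix and $V_u'$ are faint by Lemma 2. Their traces against bounded block-diagonal matrices are therefore $o(N)$. Thus $\Phi\approx0$, which completes the induction.

Finally, the estimation error is $(I-Z^TG_TZ)\xi^1-Z^TG_Tn^T$. Evaluating its moments by (19) and (20) gives the following conclusion.

**Theorem 1 (mean-square behavior).** *Assume (AR) and regular noise. Fix $s,\delta>0$ and $T$. Let the nonlinearities satisfy (14), and suppose that $\Gamma_0,\dots,\Gamma_T$ are short-range. Then each a priori error $a^t$, $t\le T$, behaves in the sense of (22) as an $\mathcal N(0,Q_t)$ vector independent of the noise. The error $\tilde\xi=\xi^1-Z^TG_Ty^T$ satisfies*
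$$\mathsf E\tilde\xi\approx0,\qquad\operatorname{Cov}\tilde\xi\approx I-Z^TG_TZ.\tag{23}$$

## 4. OPTIMUM DESIGN AND THE MINIMUM ERROR

### 4.1. The best nonlinearity

Under the normalization (14), $\operatorname{Cov}(f-J^{-1}\rho_Q)=\operatorname{Cov}f-J^{-1}$. The matrix (15) is therefore smallest for
$$f=J(Q)^{-1}\rho_Q,\tag{24}$$
and its least value is $\mathcal G(Q)$. In scalar mode, (24) is a multiple of the nonlinearity of [1].

Define the ideal recursion by $\Gamma_0^\circ=\sigma_v^2I$ and $\Gamma^\circ_{t+1}=\mathcal G(\mathcal Q(\Gamma_t^\circ))$. We claim that, for every $T$ and $\epsilon>0$, some filter with $T$ sweeps has an error matrix $R=\mathsf E\tilde\xi\tilde\xi^T$ satisfying
$$\operatorname{Lim}N^{-1}E\big\|R-I+Z^T(K_{s,\delta}+\Gamma_T^\circ)^{-1}Z\big\|_1\le\epsilon.\tag{25}$$
In scalar mode this holds for every noise of finite variance. In block mode it holds for log-concave noise. In both cases we design the filter for a nearby regular noise $v'$.

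*Scalar mode.* The number $J(q)$ is the supremum of $(Eg')^2/\operatorname{Var}g$ under $p_q$, over $g\in C_c^\infty$. Fix a tolerance. By continuity and compactness, finitely many functions $g$ come within it for all $q\in[\delta,\kappa']$. Having fixed them, choose a centered regular $v'$ close to $v$ in $L^2$, and normalize the functions as in (14) under $v'$. The resulting values of (15) are uniformly close to $\gamma(q)$. The Lipschitz constants stay bounded as $v'\to v$.

*Block mode.* Add a small Gaussian to $v$, condition on a large compact interval, and center. The result $v'$ is log-concave and arbitrarily close to $v$ in $L^2$. It is regular because its quantile function is smooth on $[0,1]$. Use (24) for $v'$. Lemma 1 gives (14), uniformly as $v'\to v$, together with the approximation (6).

The matrices $\Gamma_t$ are short-range by induction. Indeed, (AR) makes $\Lambda_t^{-1}$ short-range. Inversion and $\mathcal G'$ preserve this property, since they are Lipschitz in Frobenius norm on the relevant sets and preserve every block-diagonal structure.

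In either mode, $\mathcal Q$ and $\mathcal G$ are Lipschitz on the matrices that occur. Hence $N^{-1}\|\Gamma_T-\Gamma_T^\circ\|_F^2$ can be made arbitrarily small. Theorem 1 applies to data with noise $v'$. The estimate is a Lipschitz function of the data, with a constant that stays bounded as $v'\to v$. Replacing $v'$ by $v$ in the data thus changes $\operatorname{Lim}N^{-1}E\|\cdot\|_1$ by an arbitrarily small amount. This proves (25).

### 4.2. An entropy conservation relation

Assume (AN) from now on. We write $o(1)$ for a quantity whose modulus has $\operatorname{Lim}$ zero. Put
$$J_{s,\delta}=J(K_{s,\delta}),\qquad G_{s,\delta}=(K_{s,\delta}+\Gamma_{s,\delta})^{-1}.$$
By (3), the optimum estimate of $\xi^1$ is $Z^T\rho_{K_{s,\delta}}(y)$, with error covariance $I-Z^TJ_{s,\delta}Z$. The matrix $R$ in (25) dominates this covariance. Take the traces of the weight part and the dither part, and let $\epsilon\to0$ and $T\to\infty$. This gives
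$$N^{-1}E\operatorname{Tr}K(J_{s,\delta}-G_{s,\delta})\ge-o(1),\qquad N^{-1}E\operatorname{Tr}(J_{s,\delta}-G_{s,\delta})\ge-o(1).\tag{26}$$

To obtain a converse, compare the entropy $\bar h(s,\delta)=Eh(K_{s,\delta})$ of the data with
$$F(s,\delta)=\tfrac12E\log\det(K_{s,\delta}+\Gamma)+h(Q)-\tfrac12\log\det(Q+\Gamma),\tag{27}$$
evaluated at the solution of (8). Equation (8) says precisely that (27) is stationary in the block-diagonal variables $Q$ and $\Gamma$. Since the solution is locally Lipschitz, only the explicit dependence contributes to the derivatives:
$$
\begin{aligned}
2\partial_s\bar h&=E\operatorname{Tr}KJ_{s,\delta},&2\partial_\delta\bar h&=E\operatorname{Tr}J_{s,\delta},\\
2\partial_sF&=E\operatorname{Tr}KG_{s,\delta},&2\partial_\delta F&=E\operatorname{Tr}G_{s,\delta}.
\end{aligned}\tag{28}
$$

Let $\Delta=(\bar h-F)/N$. Its derivatives are bounded by $C/\delta$, and they are asymptotically nonnegative by (26). As $s\downarrow0$, we have $Q_{s,\delta}\to\delta I$, and so $\Delta\to0$.

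At the other end, Gaussian entropy bounds give, for $A\succeq\delta'I$,
$$0\le h(A)-\tfrac12\log\det(2\pi eA)\le N\sigma_v^2/(2\delta').$$
The quantity $\tfrac12\log\det(I+A^{-1}\Gamma)$ obeys the same bounds. Applying them to $A=K_{s,\delta'}$ and $A=Q_{s,\delta'}$ gives $|\Delta(s,\delta')|\le\sigma_v^2/\delta'$.

Integrate (26) from $(0,\delta)$ to $(s,\delta)$, and then to $(s,\delta')$ with $\delta'>\delta$. Fatou's lemma yields
$$-o(1)\le\Delta(s,\delta)\le\sigma_v^2/\delta'+o(1).$$
Since $\delta'$ is arbitrary, $\Delta(s,\delta)=o(1)$ for all $s,\delta>0$.

### 4.3. Removing the dither

Let $\theta=N^{-1}E\operatorname{Tr}KJ_{s,\delta}$ and $\vartheta=N^{-1}E\operatorname{Tr}KG_{s,\delta}$. Both are nonincreasing in $s$ and $\delta$. We have $\vartheta(1,\delta)\le1$, and (10) gives $\vartheta(s,\delta)\le\vartheta(1,\delta)/s$ for $s\le1$.

Both $E\operatorname{Tr}J_{s,\delta}$ and $E\operatorname{Tr}G_{s,\delta}=\operatorname{Tr}J(Q_{s,\delta})$ lie between $0$ and $NJ(\delta)$. For $0<\delta'<\delta$ and $0<\eta\le1/2$, it follows from (11) and (28) that
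$$\eta\,\theta(1,\delta')\le\int_{1-\eta}^1\theta(s,\delta')\,ds\le\int_{1-\eta}^1\theta(s,\delta)\,ds+\omega(\delta).$$
The same holds for $\vartheta$. Because $\Delta=o(1)$, the last integral is at most $\eta\vartheta(1,\delta)/(1-\eta)+o(1)$ in both cases. Let $\delta'\downarrow0$ and choose $\eta=\sqrt{\omega(\delta)}$. For small $\delta$,
$$\max\{\theta(1,0+),\ \vartheta(1,0+)\}\le\vartheta(1,\delta)+3\sqrt{\omega(\delta)}+o(1).\tag{29}$$

Now normalize the weights to have identity covariance. Let $\mathsf P^\star$ and $\mathsf P^0$ be the normalized forms of $P^\star$ and $P(\Gamma^\star)$, and put $\mathsf P^\delta=I-X^TG_{1,\delta}X$. Then $\mathsf P^\delta$ decreases to $\mathsf P^0$ as $\delta\downarrow0$. The optimum error covariance with dither likewise decreases to $\mathsf P^\star$. To see this, realize the dither as a Brownian motion in $\delta$ and apply martingale convergence.

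Thus (29) bounds both
$$N^{-1}E\operatorname{Tr}(\mathsf P^\delta-\mathsf P^0)\qquad\text{and}\qquad N^{-1}E\operatorname{Tr}(\mathsf P^\delta-\mathsf P^\star)$$
from above by $3\sqrt{\omega(\delta)}+o(1)$. By (25), some filter has a weight-error matrix $R_w$ arbitrarily close to $\mathsf P^\delta$ in normalized trace norm. The matrices $R_w-\mathsf P^\star$ and $\mathsf P^\delta-\mathsf P^0$ are positive semidefinite, so their trace norms equal their traces. The triangle inequality, followed by $\delta\to0$, proves the following result.

**Theorem 2 (minimum error).** *Consider model (2) under (AR) and (AN). Let $\Gamma^\star$ be the largest solution of (8) at $(s,\delta)=(1,0)$. Then*
$$\operatorname{Lim}E\|P^\star-P(\Gamma^\star)\|_1=0.\tag{30}$$
*For every $\epsilon>0$, a filter of the form (13), with $\delta$, $b$ and $T$ independent of $M$, has mean-square deviation at most $E\operatorname{Tr}P^\star+\epsilon$ for all large $M$.*

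## 5. TAPPED DELAY LINES

Let
$$u_i=[x(i),\dots,x(i-M+1)],\qquad x(i)=\sum_k\beta_k\,\nu(i-k),\qquad0<\sum_k|\beta_k|<\infty.\tag{31}$$
The $\nu(i)$ are i.i.d. with zero mean, unit variance, and all moments finite. We verify (AR) in block mode, and also in scalar mode when $x=\nu$.

The matrix $EK$ is the input covariance matrix multiplied by $\operatorname{Tr}\Pi/M$. It is positive definite and bounded, as the first part of (AR) requires.

### 5.1. Reduction to polynomials

For $\Gamma$ as in (AR), let $G=(K+\Gamma)^{-1}$. We show that $G-EG$ is faint and that $EG$ is short-range. It suffices to approximate $G$, to any accuracy in $\sup_b\limsup_MN^{-1}E\|\cdot\|_F^2$, by a matrix $W$ with two properties:

(i) $E(W_{ij}-EW_{ij})^4=O(M^{-2})$, uniformly in $i,j$.

(ii) $EW_{ij}=O(M^{-1})$ outside a band whose width is independent of $M$ and $b$. In scalar mode the band is the diagonal.

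Indeed, if $A=A'+A''$ and $|A_{ij}|\le C$, then $A_{ij}^4\le16(A'_{ij})^4+4C^2(A''_{ij})^2$, so (i) gives faintness. Property (ii) gives short range, since a band of fixed width crosses the boundaries of blocks of length $\ell$ in only $O(N/\ell)$ rows.

By the resolvent identity and the boundedness of $GX$, the matrix $G$ is Lipschitz in $\Gamma$ and $X$ in Frobenius norm. We may therefore replace $\Gamma$ by $[\Gamma]_\ell$, with $\ell$ fixed, and assume that finitely many $\beta_k$ are nonzero. Put $\tilde X=\Gamma^{-1/2}X$ and $\tilde K=\tilde X\tilde X^T$. Then
$$G=\Gamma^{-1/2}(I+\tilde K)^{-1}\Gamma^{-1/2}.$$

Section 5.2 proves (i) and (ii) for each power $\tilde K^r$, together with
$$\limsup_MN^{-1}E\operatorname{Tr}\tilde K^r\le C^rr!.$$
Every limit point $\mu$ of the mean spectral measures therefore satisfies $\int e^{2c\lambda}d\mu\le2$, for a fixed $c>0$. Polynomials multiplied by $e^{-c\lambda}$ are dense in $C_0[0,\infty)$. We can thus choose a polynomial $p$ with $|(1+\lambda)^{-1}-p(\lambda)|\le\epsilon e^{c\lambda}$. The moment bounds provide uniform integrability, and $W=\Gamma^{-1/2}p(\tilde K)\Gamma^{-1/2}$ is the required approximation.

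### 5.2. Counting terms

Each $\tilde X_{ia}$ is $M^{-1/2}$ times a combination, with bounded coefficients, of boundedly many variables $\nu(i-a+k)$. Hence $(\tilde K^r)_{ij}$ is a sum of at most $C^r$ expressions
$$M^{-r}\sum_m c(m)\,\nu(m_1)\cdots\nu(m_{2r}),\qquad m_1-m_2+\cdots-m_{2r}=i-j+k.\tag{32}$$
Here $|c(m)|\le C^r$ and $|k|\le Cr$, with $k=0$ in scalar mode. Each $m_l$ ranges over at most $CM$ values. We have used the fact that, once $i$ and the offsets are fixed, $m$ determines all intermediate row and column indices. As in [7], we classify tuples by their pattern of equal values.

*Means.* A term has zero mean unless each value occurs at least twice, which leaves at most $r$ distinct values. If $i-j+k\ne0$, the constraint in (32) is either impossible or determines one of these values from the others. This proves (ii). On the diagonal, only the $(2r-1)!!$ pairings can contribute in the limit, which gives the moment bound.

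*Fourth central moments.* Now there are four tuples, each subject to its own linear constraint. A term vanishes unless every value occurs at least twice overall and every tuple shares a value with another. There are thus at most $4r$ distinct values. We need each pattern to have $O(M^{4r-2})$ solutions.

With at most $4r-2$ values, this is immediate.

With $4r-1$ values, one nonzero linear form suffices. If all four forms vanished identically, each value would occur an even number of times in each tuple. The sharing condition would then force either two values to occur at least four times, or one value to occur at least eight times. Either case leaves at most $4r-2$ values, a contradiction.

With $4r$ values, each occurs exactly twice. Every form is nonzero because it contains a shared value, and no variable appears in more than two forms. The four forms therefore have rank at least two.

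This proves (i) and completes the verification of (AR). Theorem 2 now gives the main result.

**Theorem 3 (delay lines).** *Consider model (2), with its Gaussian weights and with $N/M$ bounded above and away from zero. Let the regressors be given by (31).*

*(a) Suppose that the input is i.i.d. Let the noise have finite variance and finite differential entropy, with $qJ(q)$ nondecreasing. Let $(q_1,\dots,q_N)$ be the largest positive solution of*
$$E\big[(K+\Gamma)^{-1}\big]_{ii}=J(q_i),\qquad\Gamma=\operatorname{diag}\Big(\frac1{J(q_i)}-q_i\Big).\tag{33}$$
*Then $E\|P^\star-P(\Gamma)\|_1\to0$ as $M\to\infty$.*

*(b) Suppose that the input is any process of the form (31) and that the noise is log-concave. Let $\Gamma_b^\star$ be the largest solution of (8) at $(s,\delta)=(1,0)$, with block length $b$. Then*
$$\lim_{b\to\infty}\ \limsup_{M\to\infty}E\|P^\star-P(\Gamma_b^\star)\|_1=0.$$

*In both cases, the minimum mean-square deviation is reached asymptotically, to any fixed accuracy, by a number of sweeps (13) that does not depend on $M$.*

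### 5.3. Example: white input

Take the setting of Theorem 3(a), with $\Pi=\sigma_w^2I$. Since $\operatorname{Tr}K(K+\Gamma)^{-1}=N-\operatorname{Tr}\Gamma(K+\Gamma)^{-1}$, equation (33) gives
$$E\operatorname{Tr}P^\star=\sigma_w^2\Big(1-\frac1M\sum_{i=1}^Nq_iJ(q_i)\Big)+o(1).\tag{34}$$
If every $q_i$ equaled the deviation $q$, this would read $1/q=1/\sigma_w^2+\alpha J(q)$, with $\alpha=N/M$. That is the equation for independent entries [4].

The delay line does not have the same resolvent. For $\sigma_w=1$, the pairings in (32) give
$$E(K^3)_{ii}=1+3\alpha+\alpha^2+\chi_i+o(1).$$
Here $\chi_i$ is the probability that $i+a_2-a_1$ and $i+a_2-a_3$ both lie in $[1,N]$, for independent uniform tap indices $a_1,a_2,a_3$. This term is absent for independent entries. When $\alpha\ge2$, it tends to $1$ in the middle of the record and to $1/3$ at either end.

Now suppose that the noise is not Gaussian and has finite Fisher information $J(0)$. By (3), $\gamma'(q)=\operatorname{Var}(H)/J(q)^2>0$. Also $\gamma(q)\ge1/J(0)$ by Stam's inequality.

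The mean spectral measure of $K$ at each coordinate has first moment $\sigma_w^2$ and a bounded second moment. It therefore gives mass at least $c$ to a fixed interval $[c,C]$. Monotonicity of $\mathcal Q$ then yields $c'\le q_i\le\kappa$, so that
$$1/J(0)<\gamma(c')\le\Gamma_{ii}\le\gamma(\kappa)<\sigma_v^2.$$
The same spectral bound keeps the derivative of $E\operatorname{Tr}P(gI)$ away from zero for $1/J(0)\le g\le\sigma_v^2$. We conclude the following.

**Corollary 1 (classical benchmarks).** *In the setting of Theorem 3(a), let $\Pi=\sigma_w^2I$, and let the noise be non-Gaussian with finite Fisher information. For all large $M$, the minimum mean-square deviation exceeds the Bayesian Cramér–Rao bound by a positive constant, and lies a positive constant below the deviation of the best linear estimator.*

*Remarks.* (1) The matrices $\Gamma_t,\Lambda_t$ and the nonlinearities depend only on the statistics, so they can be computed in advance. A sweep then needs $O(N)$ evaluations of functions of $b$ variables and one linear solve with $K+\delta I+\Gamma_t$.

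(2) Products with $K$ cost $O(N\log N)$ operations by the FFT. Section 5.2 and Minkowski's inequality give $E\operatorname{Tr}K^r=O(N)$ for each $r$, so $\|K\|\le N^\eta$ with probability tending to one, for every $\eta>0$. Richardson iteration solves the linear system to inverse-polynomial accuracy in $O((1+\|K\|)\log N)$ steps. Counting function evaluations at unit cost, the filter thus uses $N^{1+o(1)}$ operations with high probability, and $O(N)$ registers.

(3) For i.i.d. input, the attainable error (25) holds for every noise of finite variance, including binary and impulsive noise. The matching lower bound is proved only under (AN).

## 6. CONCLUSION

For Gaussian weights and log-concave noise, we determined the asymptotic minimum error of a long delay-line filter, with white or colored linear-process input. For white input, the nonlinearity proposed in [1] leads to the optimum over all algorithms when it is alternated with least-squares prediction and smoothed according to (33). For colored input, the score of a block of errors plays the same role.

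The formula is a deterministic equivalent. We have given neither a closed form for its limit nor a rate of convergence in $M$. The minimum error for noise outside (AN), and in particular for binary noise, is not determined here.

## REFERENCES

[1] T. Y. Al-Naffouri and A. H. Sayed, "Adaptive filters with error nonlinearities: mean-square analysis and optimum design," *EURASIP J. Applied Signal Processing*, 2001.

[2] S. C. Douglas and T. H.-Y. Meng, "Stochastic gradient adaptation under general error criteria," *IEEE Trans. Signal Processing*, vol. 42, 1994.

[3] O. Kinouchi and N. Caticha, "Optimal generalization in perceptrons," *J. Physics A*, vol. 25, 1992.

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. National Academy of Sciences*, vol. 116, 2019.

[5] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing," arXiv:1706.00705, 2017.

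[6] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: asymptotics at high temperature," *IEEE Trans. Information Theory*, vol. 70, 2024.

[7] W. Bryc, A. Dembo, and T. Jiang, "Spectral measure of large random Hankel, Markov and Toeplitz matrices," *Annals of Probability*, vol. 34, 2006.

[8] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Information Theory*, vol. 70, 2024.

[9] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Annals of Applied Probability*, vol. 34, 2024.

[10] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

[11] M. Daniels, C. Gerbelot, F. Krzakala, and L. Zdeborová, "Multi-layer state evolution under random convolutional design," arXiv:2205.13503, 2022.

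[12] M. Opper and O. Winther, "Expectation consistent approximate inference," *J. Machine Learning Research*, vol. 6, 2005.

[13] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[14] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Information Theory*, vol. 65, 2019.

[15] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probability Theory and Related Fields*, vol. 143, 2009.

[16] B. Au, G. Cébron, A. Dahlqvist, F. Gabriel, and C. Male, "Freeness over the diagonal for large random matrices," *Annals of Probability*, vol. 49, 2021.

[17] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: the example of CDMA (or: how to prove Tanaka's formula)," in *Proc. IEEE Information Theory Workshop*, 2006.

[18] Y. Deshpande and A. Montanari, "Information-theoretically optimal sparse PCA," in *Proc. IEEE ISIT*, 2014.

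[19] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Selected Areas in Communications*, vol. 13, 1995.

[20] C. Halgreen, "Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 47, 1979.

[21] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Information Theory*, vol. 55, 2009.

[22] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Functional Analysis*, vol. 22, 1976.
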